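\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short stability proof for event-triggered control\\
with designable minimum inter-event time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Huang and Sun stated that a countdown triggering rule, with suitable
design parameters $M,\varepsilon,\bar Z$, stabilizes a nonlinear system with
an explicit minimum inter-event time (MIET). This paper gives a short proof,
for the same rule and the same MIET formula, that needs no augmented Lyapunov
function: the clock always expires before the error reaches a static relative
threshold. We assume a Lipschitz-type bound and a Lyapunov function that
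decreases under small relative errors. Both follow from the hypotheses used in
the original proof, and the result is global when they hold globally. The
parameters $\varepsilon,\bar Z>0$ are arbitrary, and $M$ satisfies one explicit
inequality that can always be met by scaling. An example shows that the three
parameters cannot all be free. For quadratic Lyapunov functions and globally
Lipschitz dynamics, a modified rule needs no scaling.
\end{abstract}

\noindent\textbf{Keywords:} event-triggered control, minimum inter-event time,
clock variable, first-contact argument.

\section{Introduction}

An event-triggered controller refreshes its input only when a monitored
condition calls for it. Such a controller must stabilize the plant, and it must
leave the hardware enough time between updates. The second requirement is
expressed by a positive minimum inter-event time (MIET), preferably one that
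the designer can tune.

We recall the developments closest to this paper. Tabuada \cite{T07} triggered
on the size of the sampling error relative to the state, and obtained a MIET
from a differential inequality for their ratio. Girard \cite{G14} filtered this
condition through an internal variable. Borgers and Heemels \cite{BH14} showed
that several common rules lose their MIET under arbitrarily small disturbances.
In another line of work, Carnevale, Teel and Ne\v{s}i\'c \cite{CTN07} added to
the Lyapunov function an error term weighted by a decreasing clock. This device
was carried over to event-triggered control in \cite{PTNA15} and to networks of
agents in \cite{DP14}. Berneburg and Nowzari \cite{BN19} used a clock-like
variable to achieve consensus with a designable MIET.

Chu, Huang and Sun \cite{CHS20} then proposed a countdown rule for general
nonlinear systems. Their main result, Theorem~1 of \cite{CHS20}, asserts that
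for certain design parameters $M,\varepsilon,\bar Z$ the state converges to the
origin and the MIET is at least an explicit difference of arctangents. The only
argument for it known to us is theirs, which uses the augmented function
$V+\frac12Ze^{\top}Me$. That argument discards a term of the unfavorable sign
(Remark~\ref{rem:compare}), and some of the parameters it admits make the loop
unstable (Example~\ref{ex:integrator}). A proof must therefore also say which
parameters are suitable. The contributions of this paper are as follows.
\begin{enumerate}
\item We prove the theorem, with its rule and MIET formula unchanged, by one
chain of inequalities at a single instant. The plant is assumed to satisfy a
Lipschitz-type bound and to tolerate small relative errors, which is less than
the proof in \cite{CHS20} uses. All $\varepsilon,\bar Z>0$ are allowed, and $M$
may be any sufficiently large multiple of any positive definite matrix.
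\item For a quadratic Lyapunov function and globally Lipschitz dynamics, we
show that no scaling of $M$ is needed if the clock monitors $x-Ze$ in place of
$x$. This gives a corrected form of the linear result, Theorem~2 of
\cite{CHS20}.
\item We show by examples that some restriction on the parameters is necessary,
that input-to-state stability alone is not enough, and that the linear MIET
bound printed in \cite{CHS20} is in general incompatible with convergence.
\end{enumerate}

Section~2 sets out the system, the assumption and the rule. Section~3 proves
the main theorem and does not depend on what follows it. Section~4 treats
quadratic Lyapunov functions, linear systems and disturbances. Section~5
contains the examples, and Section~6 concludes.

\medskip
\noindent\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and
$\lambda_{\min}(\cdot)$ for the least eigenvalue. Positive definite matrices
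are symmetric. The class $K_\infty$ consists of the increasing bijections of
$[0,\infty)$.

\section{Event-Triggering Mechanism}

Let the plant $\dot x=f(x,u)$, $x\in\mathbb R^n$, be driven by $u=k(x(t_i))$ on
$[t_i,t_{i+1})$. Here $f$ and $k$ are Lipschitz on compact sets and
$f(0,k(0))=0$. With the error $e(t)=x(t_i)-x(t)$, the loop between events is
\begin{equation}\label{eq:sys}
\dot x=-\dot e=F(x,e):=f(x,k(x+e)).
\end{equation}

\subsection{Static Threshold}

Let $V$ be continuously differentiable, positive definite and radially
unbounded, and let $\Omega=\{x:V(x)<\ell\}$ with $0<\ell\le\infty$. The choice
$\ell=\infty$ is the global case.

\begin{assumption}\label{as}
There are $L,\mu>0$ and $\rho\in K_\infty$ such that, whenever $x\in\Omega$ and
$\mu|e|\le|x|$,
\[
|F(x,e)|\le L(|x|+|e|),\qquad \nabla V(x)^{\top}F(x,e)\le-\rho(|x|).
\]
\end{assumption}

This covers both settings that appear in \cite{CHS20}.
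\begin{itemize}
\item[(a)] The proof given there uses, for a positive definite matrix that we
call $M_0$,
\begin{equation}\label{eq:source}
|F(x,e)|\le L(|x|+|e|),\qquad
\nabla V(x)^{\top}F(x,e)\le-\tfrac12|x|^2+L|M_0||x||e|.
\end{equation}
Then Assumption~\ref{as} holds on $\Omega=\mathbb R^n$ with any $\mu>2L|M_0|$
and $\rho(s)=(\frac12-L|M_0|/\mu)s^2$.
\item[(b)] In the input-to-state stable (ISS) setting of \cite{T07},
$\nabla V^{\top}F\le-\alpha(|x|)+\gamma(|e|)$, where $\alpha,\gamma\in K_\infty$
and $\alpha^{-1},\gamma$ are Lipschitz on compact sets. Then
Assumption~\ref{as} holds for every finite $\ell$. Indeed, if $|x|\le R$ on
$\Omega$, choose $\mu\ge1$ with $\alpha^{-1}(2\gamma(s))\le\mu s$ on $[0,R]$,
put $\rho=\alpha/2$, and let $L$ be a Lipschitz constant of $F$ on
$\{|x|,|e|\le R\}$.
\end{itemize}

\subsection{Countdown Rule}

Fix a positive definite matrix $M$ and numbers $\varepsilon,\bar Z>0$. The rule
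of \cite{CHS20} sets a clock $Z$ to $\bar Z$ at each event, starting at
$t_0=0$, and takes
\begin{equation}\label{eq:rule}
t_{i+1}=\inf\{t>t_i:Z(t)=0\},\qquad
\dot Z=\begin{cases}\min(0,\varpi)-\varepsilon,&e\ne0,\\
-\varepsilon,&e=0,\end{cases}
\end{equation}
where
\begin{equation}\label{eq:varpi}
\varpi=\frac{r^2-2L|M|(1+Z)\,r}{\lambda_{\min}(M)},\qquad r=\frac{|x|}{|e|}.
\end{equation}
Between events the equation for $x$ does not involve $Z$. Also
$\dot Z=-\varepsilon$ whenever $r$ is large, so there is no singularity at
$e=0$, and $Z$ is a uniquely defined $C^1$ function between events.

\section{MIET-Designable Triggering for Nonlinear Systems}

A static rule would keep $V$ decreasing by enforcing $r\ge\mu$. We show that
the countdown rule enforces this as well. The ratio $r$ could fall to $\mu$
only by meeting the moving level $\mu(1+Z)$, and at such a meeting the level
would be falling faster than $r$.

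\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold, and let $M$ satisfy
\begin{equation}\label{eq:M}
2L|M|\ge\mu+(1+1/\mu)^2L\,\lambda_{\min}(M).
\end{equation}
Then, for all $\varepsilon,\bar Z>0$ and all $x(0)\in\Omega$, the solution of
\eqref{eq:sys}, \eqref{eq:rule}, \eqref{eq:varpi} exists for all $t\ge0$,
$V(x(t))$ is nonincreasing, and $x(t)\to0$. Every inter-event time is at least
\begin{equation}\label{eq:tau}
\tau_1=\frac1{\sqrt{b\varepsilon}}
\left[\arctan\Bigl(\sqrt{b/\varepsilon}\,(1+\bar Z)\Bigr)
-\arctan\sqrt{b/\varepsilon}\,\right]>0,\qquad
b=\frac{L^2|M|^2}{\lambda_{\min}(M)}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{\min}(M)$. If $x(t_i)=0$, the state stays at the
origin, so let $x(t_i)\in\Omega\setminus\{0\}$. Since $x+e=x(t_i)\ne0$, the
ratio $r$ is continuous with values in $[0,\infty]$, and $r(t_i)=\infty$. We
claim that
\begin{equation}\label{eq:barrier}
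r>\mu(1+Z)\quad\text{until the next event.}
\end{equation}
Otherwise there is a first time $T$ with $r=\mu(1+Z)$. Up to $T$ we have
$r\ge\mu$, so $V$ does not increase and $x$ stays in $\Omega$. At $T$ both $x$
and $e$ are nonzero, and the quotient rule gives
$|\dot r|\le(1+r)|F|/|e|\le L(1+r)^2$. Using in turn $r\ge\mu$, condition
\eqref{eq:M}, the equality $r=\mu(1+Z)$ and the rule \eqref{eq:rule}, we get
at $T$
\begin{equation}\label{eq:chain}
\dot r\;\ge\;-L(1+1/\mu)^2r^2\;\ge\;\frac{\mu-2L|M|}{\lambda}\,r^2
\;=\;\mu\varpi\;>\;\mu\dot Z .
\end{equation}
But $r-\mu(1+Z)$ is positive before $T$ and zero at $T$, so its derivative at
$T$ cannot be positive. This proves \eqref{eq:barrier}. Hence
$\dot V\le-\rho(|x|)$ on each successive interval, and $x$ remains in the
compact set $\{V\le V(x(0))\}\subset\Omega$.

For the inter-event times, completing the square gives
$\varpi=(r-L|M|(1+Z))^2/\lambda-b(1+Z)^2$. Thus
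$\varepsilon\le-\dot Z\le b(1+Z)^2+\varepsilon$, and
\begin{equation}\label{eq:integral}
t_{i+1}-t_i\ge\int_0^{\bar Z}\frac{ds}{b(1+s)^2+\varepsilon}=\tau_1 .
\end{equation}
The solution therefore exists for all $t\ge0$. Since $\dot V\le-\rho(|x|)$
throughout, $V$ cannot stay above a positive level, and $x(t)\to0$.
\end{proof}

\begin{remark}[Choice of parameters]
Assumption~\ref{as} persists when $\mu$ is increased, so we may take $\mu\ge5$.
Then $(1+1/\mu)^2<3/2$, and \eqref{eq:M} holds as soon as $L|M|\ge2\mu$. Thus
every large enough multiple of a positive definite matrix is admissible. With
$M$ fixed, \eqref{eq:integral} shows that $\varepsilon$ and $\bar Z$ can be
tuned to give $\tau_1$ any value in $(0,1/b)$. Under \eqref{eq:source} one can
take $M=sM_0$ with $s=\max\{5,10/(L|M_0|)\}$, which multiplies $b$ by $s$. We
do not claim that this factor is optimal.

Alternatively, $M$ and $\bar Z$ may be prescribed arbitrarily. The conclusions
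hold without \eqref{eq:M} if $\mu\varepsilon>L(1+\mu(1+\bar Z))^2$, because
\eqref{eq:chain} can then be replaced by
$\dot r\ge-L(1+r)^2>-\mu\varepsilon\ge\mu\dot Z$.
\end{remark}

\begin{remark}[Comparison with earlier arguments]\label{rem:compare}
The bound $|\dot r|\le L(1+r)^2$ is Tabuada's \cite{T07}, who derived it for
$1/r$. The estimate \eqref{eq:integral} is the one in \cite{CHS20}, and
first-contact arguments are classical. The new step is \eqref{eq:barrier}. It
replaces the function $W=V+\frac12Ze^{\top}Me$, the estimates of its cross
terms, and the passage from the decrease of $W$ to the convergence of $x$. It
also shows that $V$ itself decreases.

With $M=M_0$, the estimates of \cite{CHS20} give
$\dot W\le\bigl(L|M|Z-\frac12\varepsilon\lambda_{\min}(M)\bigr)|e|^2$, and the
term $L|M|Z|e|^2$ is dropped there. It can be absorbed if
$\varepsilon>2L|M|\bar Z/\lambda_{\min}(M)$. In that range the original
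argument can be repaired, and it gives a smaller $b$ than our scaling does.
However, $\varepsilon$ and $\bar Z$ are then no longer independent, as
\cite{CHS20} intends them to be and as they are in Theorem~\ref{thm:main}.
\end{remark}

\section{MIET-Designable Triggering with Quadratic Lyapunov Functions and for
Linear Systems}

This section complements the main theorem. When the Lyapunov function is
quadratic, a small change of the rule removes the need for scaling. Here we do
use the function $W$ of \cite{CHS20}, but we apply the Lyapunov inequality at
the point $z=x-Ze$.

\subsection{Shifted Algorithm}

Suppose that, for a positive definite $P$, constants $q,g>0$ and all $x,e,z$,
\begin{equation}\label{eq:quad}
z^{\top}PF(z,0)\le-\tfrac q2|z|^2,\qquad
|P(F(x,e)-F(z,0))|\le g(|x-z|+|e|).
\end{equation}
In the rule \eqref{eq:rule}, replace \eqref{eq:varpi} by
\begin{equation}\label{eq:shift}
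\varpi=\frac{q\tilde r^2-2g(1+Z)\,\tilde r}{\lambda_{\min}(P)},\qquad
\tilde r=\frac{|x-Ze|}{|e|}.
\end{equation}
Since $\tilde r$ is $1$-Lipschitz in $Z$, the clock is still well defined.

\begin{theorem}\label{thm:quad}
Let \eqref{eq:quad} hold. For all $\varepsilon,\bar Z>0$ and all $x(0)$, the
state of \eqref{eq:sys}, \eqref{eq:rule}, \eqref{eq:shift} converges to the
origin exponentially. Every inter-event time is at least the value $\tau_2$ of
the expression \eqref{eq:tau} with $b=g^2/(q\lambda_{\min}(P))$.
\end{theorem}

\begin{proof}
Completing the square gives $\varpi\ge-b(1+Z)^2$, so \eqref{eq:integral}
applies. The function $W=\frac12x^{\top}Px+\frac12Ze^{\top}Pe$ is continuous
across events, because $Z=0$ just before an event and $e=0$ just after. Put
$z=x-Ze$ and $N=q|z|^2-2g(1+Z)|z||e|$. As $|x-z|=Z|e|$, \eqref{eq:quad} gives
$2z^{\top}PF(x,e)\le-N$. As $\dot Z<0$, the rule gives
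$\dot Z\,e^{\top}Pe\le\min(0,N)-\varepsilon\lambda_{\min}(P)|e|^2$. Hence
\[
2\dot W=2z^{\top}PF(x,e)+\dot Z\,e^{\top}Pe
\le-\max(0,N)-\varepsilon\lambda_{\min}(P)|e|^2 .
\]
The right side is continuous in $(x,e,Z)$, homogeneous of degree two in
$(x,e)$, and negative for $(x,e)\ne0$. By compactness of
$\{|x|^2+|e|^2=1\}\times[0,\bar Z]$, we get $\dot W\le-aW$ for some $a>0$.
Since $W\ge\frac12x^{\top}Px$, the result follows.
\end{proof}

\begin{remark}
Suppose that $F$ is globally $L$-Lipschitz for the norm $|x|+|e|$ and that
$x^{\top}MF(x,0)\le-\frac12|x|^2$. Then \eqref{eq:quad} holds with $P=M$, $q=1$
and $g=L|M|$. Theorem~\ref{thm:quad} thus gives exactly the bound
\eqref{eq:tau}, without condition \eqref{eq:M}.
\end{remark}

\begin{remark}\label{rem:linear}
For $\dot x=Ax+Bu$ and $k(x)=Kx$, let $(A+BK)^{\top}P+P(A+BK)=-Q$ with $P,Q$
positive definite. Then \eqref{eq:quad} holds with $q=\lambda_{\min}(Q)$ and
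$g=\max\{|PBK|,|P(A+BK)|\}$, so that
\[
b=\frac{\max\{|PBK|,|P(A+BK)|\}^2}{\lambda_{\min}(P)\lambda_{\min}(Q)} .
\]
Theorem~2 of \cite{CHS20} has $|PBK|^2$ as the numerator. The two constants
agree when $|P(A+BK)|\le|PBK|$. This is the case in the linear simulation of
that paper, where $|PBK|=17/4$ and $|P(A+BK)|\le5\sqrt3/4$.
Example~\ref{ex:linear} shows that the smaller constant fails in general.
\end{remark}

\subsection{Robustness Analysis}

\begin{proposition}
In the setting of Theorem~\ref{thm:quad}, let $\dot x=F(x,e)+Hd(t)$, with $H$ a
constant matrix and $d$ measurable and bounded. Then the inter-event times are
still at least $\tau_2$ and $x$ is bounded. If $d(t)\to0$, then $x(t)\to0$.
\end{proposition}

\begin{proof}
Solutions are now absolutely continuous between events, and derivatives are
taken almost everywhere. The estimate \eqref{eq:integral} does not use the
equation for $x$. The disturbance adds $z^{\top}PHd$ to $\dot W$. Since
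$Z^2\le\bar ZZ$, the quantity $|z|^2$ is at most a constant times $W$. Hence
$\dot W\le-\frac a2W+C|d|^2$ for a constant $C$, which gives both claims
about $x$.
\end{proof}

\section{Examples}

The following examples explain the hypotheses above. All are computed by hand,
and in each we take $x(0)\ne0$.

\subsection{Hypotheses of the nonlinear theorem}

\begin{example}[The parameters cannot all be free]\label{ex:integrator}
Take the scalar plant $\dot x=u$ with $k(x)=-x$. Then \eqref{eq:source} holds
with $L=1$, $V=x^2/4$ and $M_0=1/2$. Apply \eqref{eq:rule}, \eqref{eq:varpi}
with $M=M_0$, $\bar Z=99$ and $\varepsilon=1/100$, and put $Y=1+Z\ge1$. Before
the first event,
\[
x=(1-t)x(0),\qquad r=|1-t|/t,\qquad
-\varpi=2r(Y-r)\le Y^2\min\{\tfrac12,2r\}.
\]
Thus $\frac{d}{dt}(1/Y)\le\min\{\frac12,2r\}+\varepsilon$. We bound the minimum
by $2(t-1)$ on $[1,\frac54]$ and by $\frac12$ elsewhere. For $t\le2$ this gives
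\[
\frac1Y\le\frac1{100}+\frac78+\frac1{16}+\frac2{100}<1 .
\]
So the first event occurs at a time $h$ with $2<h\le\bar Z/\varepsilon$. As $r$
does not depend on $x(0)$, all inter-event times equal $h$, and
$x(t_i)=(1-h)^ix(0)$ diverges.

With the same plant and $M$, the shifted rule converges for all
$\varepsilon,\bar Z>0$ and guarantees any prescribed MIET below $1/b=2$. This
range is optimal, since $|x(t_i)|$ cannot decrease over a gap of length at
least $2$.
\end{example}

\begin{example}[ISS alone is not enough]
Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm j$. Take
$\dot x=u$ and $k(x)=(\mathrm j-\psi(|x|))x$, where $\psi(s)=\min\{s,1\}$. The
map $k$ is globally $3$-Lipschitz, so $V=|x|^2/2$ satisfies
$\dot V\le-\psi(|x|)|x|^2+3|x||e|$. This is at most $-\frac12\psi(|x|)|x|^2$
when $6|e|\le\psi(|x|)|x|$, so $V$ is an ISS-Lyapunov function. Holding the
input for a time $h>0$ gives, with $\psi_i=\psi(|x(t_i)|)$,
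\[
x(t_i+h)=(1-h\psi_i+\mathrm jh)\,x(t_i),\qquad
|1-h\psi_i+\mathrm jh|^2\ge1+h(h-2\psi_i).
\]
The factor never vanishes. If all gaps are at least $\tau>0$, then
$|x(t_{i+1})|>|x(t_i)|$ whenever $|x(t_i)|<\tau/2$. If the events stop, $x$ is
unbounded. So no rule with a positive MIET gives convergence, and a hypothesis
beyond ISS, such as Assumption~\ref{as}, is needed.
\end{example}

\subsection{Constant in the linear theorem}

\begin{example}\label{ex:linear}
Let $A=-1$, $B=1$, $K=-2$, $P=1$ and $Q=6$. The constant printed in
\cite[Theorem~2]{CHS20} is $b=2/3$, which would allow any MIET below $3/2$.
Holding the input gives $x(t_i+h)=(3\exp(-h)-2)\,x(t_i)$, and this factor has
modulus at least one for $h\ge\ln3$. Since $\ln3<3/2$, no triggering rule
combines convergence with the printed bound for all $\varepsilon$ and $\bar Z$.
\end{example}

\section{Concluding remarks}

Under Assumption~\ref{as} and condition \eqref{eq:M}, the countdown rule of
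Chu, Huang and Sun never lets the error reach a static relative threshold.
Their main theorem then follows from the given Lyapunov function, for all
$\varepsilon,\bar Z>0$. Under the quadratic hypotheses \eqref{eq:quad}, a
shifted rule needs no condition of the type \eqref{eq:M}. We have not
determined the exact set of matrices $M$ for which the original rule is
stabilizing for all $\varepsilon$ and $\bar Z$.

\end{document}
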